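# Minimax Derivative Search with Time Delay When the Block Sizes Are Not Known in Advance

Claude

*Autonomous unpublished manuscript*

The maximum of a unimodal function on the unit interval is sought from the signs of its derivative, evaluated in blocks whose results arrive after a delay. If all block sizes are known beforehand, the plan of Beamer and Wilde leaves a final interval of length $1/L$, where $L$ is given by a linear recursion. Here the sizes are disclosed only as the search proceeds. A single rule, using no information about future blocks or delays, is shown to leave an interval of length at most $L^{-\rho}$ whenever results arrive in order of placement. The number $\rho=0.7878\ldots$ is the root of $2^{-\rho}+3^{-\rho}=1$. For every fixed delay $\tau\ge1$, with empty blocks permitted, no deterministic strategy has a larger exponent, even if it is told the next $\tau-1$ sizes. The same rule loses at most a factor of 2 per round of feedback. For unit delay and a forecast of $\lambda\ge2$ sizes, the best deterministic exponent is $1-\Theta(1/(\lambda\ln\lambda))$. For longer delays, the effect of a long forecast is found to within a logarithmic factor.

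## 1. Introduction

An experimenter often cannot tell how many measurements will be possible next week, or how long today's will take. If each block of measurements reports before the next is placed, this does not matter for derivative search, since equal spacing is always best. With a time delay it does matter. Beamer and Wilde [2] found the minimax plan for arbitrary block sizes and any constant delay, and in general the position of its first experiment depends on the size of every later block. Their plan for an unspecified number of blocks assumes that all blocks have the same known size.

Delayed search was taken up again in [1] for unit delay, in [6] with a lost answer, and in [5] with batches of questions. In these papers the delay and the batch sizes are given in advance. Kung [11] proposed a golden section rule for two asynchronous processes, and Eriksen and Staunstrup [8] analyzed the running time of another asynchronous method. If no result arrives until the end and the number of experiments is unknown, the problem becomes the stick-breaking problem of de Bruijn and Erdős [4]; see also [3]. Unknown batch sizes have recently been studied in online learning [12].

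The question considered here is how much of the accuracy of [2] can be guaranteed without knowing the schedule. The comparison is made schedule by schedule, as in competitive analysis [13], and does not appear to have been made before for this problem. Section 3 gives the exact answer for deterministic strategies and results that arrive in order. A fraction $0.7878\ldots$ of the correct digits can always be kept, and no larger fraction can be guaranteed. The optimal rule cuts intervals in the ratio $0.5792:0.4208$, between bisection and the golden section. Section 5 shows that the same rule keeps almost all the digits when many experiments overlap. Section 6 treats forecasts of the coming block sizes.

## 2. Definitions

Let $f$ be defined on $[0,1]$, with $f'>0$ to the left of a point $x^*$ and $f'<0$ to the right. An *experiment* at $x$ tells on which side of $x$ the point $x^*$ lies. A zero derivative can only help the searcher and is never needed in the lower bounds, so endpoints of intervals are disregarded. All strategies are deterministic.

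Number the experiments $1,\dots,K$ in order of placement. Except in the Appendix, results arrive in the same order. A *schedule* is therefore a sequence of integers

$$0\le m(1)\le\dots\le m(K),\qquad m(i)<i,$$

where $m(i)$ is the number of results known when experiment $i$ is placed. The *interval of uncertainty* is the set of positions of $x^*$ consistent with the known results. An experiment is *pending* if it has been placed and its result is not yet known. For a given strategy and schedule, $z$ denotes the greatest possible length of the interval of uncertainty after all $K$ results.

Define

(2.1) $\quad T_0=1,\qquad T_i=T_{i-1}+T_{m(i)},\qquad L=T_K.$

The counting argument of [2] shows that the least $z$ attainable with the schedule known is $1/L$. Indeed, the first $i$ results partition $[0,1]$ into intervals, called *cells*. The position of experiment $i$ is constant on each cell of the partition given by the first $m(i)$ results, so it adds at most one division point to each such cell. Hence there are at most $T_i$ cells after $i$ results. Equality holds if no experiment is *wasted*, that is, if each is placed at a new point interior to the current interval of uncertainty. An increasing change of coordinate then makes the $L$ final cells equal.

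A *block schedule with delay* $\tau$ consists of blocks of $k_1,\dots,k_N\ge0$ experiments, block $j$ being placed when the results of blocks $1,\dots,j-\tau-1$ are known. As in [2], blocks may be empty. Put $k_j=0$ for $j>N$. Call a set of block numbers *admissible* if any two of its members differ by more than $\tau$. Then, as in [2],

(2.2) $\quad\displaystyle L=\sum_{I\text{ admissible}}\ \prod_{j\in I}k_j=Z_1,$

where

(2.3) $\quad Z_j=Z_{j+1}+k_jZ_{j+\tau+1},\qquad Z_j=1\ \text{ for } j>N.$

A strategy is *blind* if the position of experiment $i$ depends only on $m(1),\dots,m(i)$ and the results received. A strategy for block schedules has *forecast* $\lambda$ if, in placing block $j$, it uses only $\tau$, the sizes $k_1,\dots,k_{j+\lambda}$, and the results received. In particular, a blind strategy has forecast 0.

A strategy has *exponent* $\sigma$ on a class of schedules if $z\le AL^{-\sigma}$ throughout the class, for some constant $A$. Let $\rho(\tau,\lambda)$ be the supremum of the exponents of strategies with forecast $\lambda$ on block schedules with delay $\tau$. Equal spacing gives $\rho(0,\lambda)=1$.

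## 3. The Search Strategy

Let $\rho=0.78788\ldots$ be the root of $2^{-\rho}+3^{-\rho}=1$, and put

$$\alpha=2^{-\rho}=0.57919\ldots,\qquad \beta=3^{-\rho}=1-\alpha.$$

The *section point* of an interval $J$ divides it into a left part $J_0$ of length $\alpha|J|$ and a right part $J_1$ of length $\beta|J|$. For $n\ge2$, let

(3.1) $\quad a(n)=\lfloor\alpha(n+1)\rfloor,\qquad b(n)=n-a(n).$

Define a partition $P(J,n)$ of $J$ into $n$ intervals by

(3.2) $\quad P(J,1)=\{J\},\qquad P(J,n)=P(J_0,a(n))\cup P(J_1,b(n)).$

The strategy $S$ is as follows.

(3.3) *If the interval of uncertainty is $U$ and $n-1$ pending experiments lie in its interior, place the next experiment at the division point of $P(U,n+1)$ that is not a division point of $P(U,n)$.*

The experiments of a block are positioned one after another by this rule. Repeated division in a fixed ratio is familiar from Kakutani [10], and (3.1) is a weighted form of the alternation in van der Corput's sequence [7].

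**Theorem 1.** *The blind strategy $S$ satisfies*

(3.4) $\quad z\le L^{-\rho}$

*on every schedule in which results arrive in order. Conversely, let $0\le\lambda<\tau$. For every deterministic strategy with forecast $\lambda$, there are block schedules with delay $\tau$, all $k_j\in\{0,1\}$, and arbitrarily large $L$, on which $z\ge L^{-\rho}$. Hence*

$$\rho(\tau,\lambda)=\rho\qquad\text{for }0\le\lambda<\tau.$$

Two lemmas are needed. They also show that (3.2) and (3.3) are well defined.

**Lemma 1.** *For $n\ge2$,*

(3.5) $\quad 2a(n)\ge n,\qquad 3b(n)\ge n,$

(3.6) $\quad a(n)+1\ge\alpha(n+1),\qquad b(n)+1\ge\beta(n+1).$

*For $n\ge1$, the partition $P(J,n+1)$ arises from $P(J,n)$ by cutting one member at its section point.*

*Proof.* Since $\alpha>1/2$, we have $a(n)\ge\lfloor(n+1)/2\rfloor\ge n/2$. Since $\alpha<3/5$, we have $5a(n)\le3n+2$, which gives $3a(n)\le2n$ for $n\ge6$. For $n=2,3,4,5$ the values of $a(n)$ are $1,2,2,3$, and again $3a(n)\le2n$. This proves (3.5), and shows that $1\le a(n),b(n)<n$. The inequalities (3.6) follow from $\alpha(n+1)-1<a(n)\le\alpha(n+1)$.

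The last assertion holds for $n=1$ because $a(2)=b(2)=1$. When $n\ge2$ is increased by one, one of $a(n),b(n)$ increases by one and the other is unchanged. The assertion follows by induction. ∎

Results that arrive together will be processed singly, in order of placement. Call the pair $(U,n)$ of (3.3) the *state*.

**Lemma 2.** *Under $S$, a placement changes the state $(U,n)$ to $(U,n+1)$. A result either leaves the state unchanged or changes it to $(U_0,a(n))$ or $(U_1,b(n))$. A change of the latter kind requires $n\ge2$.*

*Proof.* The following property is maintained: for $0\le j\le n-1$, the $j$ oldest pending experiments interior to $U$ cut it into $P(U,j+1)$. It holds initially, and a placement preserves it by Lemma 1.

The next result always belongs to the oldest pending experiment. If that experiment is not interior to $U$, nothing changes. Otherwise $n\ge2$ and the experiment is at the section point of $U$, so the new interval is $U_0$ or $U_1$. The restrictions of $P(U,2),\dots,P(U,n)$ to $U_0$ are $P(U_0,1),\dots,P(U_0,a(n))$, in this order, with possible repetitions. Hence the property holds for $(U_0,a(n))$, and in the same way for $(U_1,b(n))$. ∎

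*Proof of Theorem 1.*

(a) *Optimality*

The schedule is built from pieces of $2\tau+1$ blocks. In each piece, the first block has one experiment, block $\tau+1$ has $\varepsilon\in\{0,1\}$ experiments, and the other blocks are empty. Since $\lambda<\tau$, the first experiment is placed without knowledge of $\varepsilon$. The second, if there is one, is placed before the first reports. Both report before the next piece begins. By (2.1), the piece multiplies $L$ by $2+\varepsilon$.

Let $U$ be the interval of uncertainty at the start of a piece. The first experiment divides it into two parts, the longer having length $x|U|$. Take $x=1$ if the experiment is not interior to $U$.

If $x\ge\alpha$, choose $\varepsilon=0$ and put $x^*$ in the longer part. Then $L$ is doubled, and the new interval has length at least $2^{-\rho}|U|$.

If $x<\alpha$, both parts are longer than $\beta|U|$. Choose $\varepsilon=1$. The second experiment misses the interior of one part, and $x^*$ is put there. Then $L$ is tripled, and the new interval has length at least $3^{-\rho}|U|$. (This step is the two-interval case of the argument in [4].)

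After $t$ pieces we have a fixed schedule with $L\ge2^t$, and a possible final interval of length at least $L^{-\rho}$. Any $x^*$ interior to this interval, with $f(x)=-(x-x^*)^2$, produces all the results that were given.

(b) *Feasibility*

Give each interval the weight $D(J)=|J|^{-1/\rho}$, so that

$$D(J_0)=2D(J),\qquad D(J_1)=3D(J).$$

Attach to the state $(U,n)$ the number

(3.7) $\quad\Phi=nD(U).$

By Lemma 2 and (3.5), no result decreases $\Phi$. A placement increases it by $D(U)$.

Fix the schedule and $x^*$, and let $U^{(i)}$ be the interval of uncertainty given the first $i$ results. We show by induction that $D(U^{(i)})\ge T_i$. For $i=0$ both sides equal 1.

For $i\ge1$, run $S$ on the schedule consisting of the first $i$ experiments only. Since $S$ is blind, it puts them in the same positions as before. At the start $\Phi=1$, and placing experiment $j$ adds $D(U^{(m(j))})$. At the end nothing is pending, so $\Phi=D(U^{(i)})$. Therefore

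$$D(U^{(i)})\ge1+\sum_{j=1}^iD(U^{(m(j))})\ge1+\sum_{j=1}^iT_{m(j)}=T_i.$$

Taking $i=K$ gives (3.4). ∎

Part (a) also shows that the ratio of section is forced. A blind strategy satisfying (3.4) must make its first cut at $\alpha$ or $\beta$. A blind rule that bisects whenever nothing is pending has exponent at most $\ln2/\ln3=0.630\ldots$, as is seen by always taking $\varepsilon=1$. One that uses the golden section instead has exponent at most $\log_2((1+\sqrt5)/2)=0.694\ldots$, as is seen by always taking $\varepsilon=0$.

## 4. Example

Take $\tau=1$ and the sizes $(2,1,2,1,2)$ used in [2], for which $L=34$. The table follows $S$ when $x^*=0.1$. The values of $n$ and $\Phi$ are those just after each block is placed.

| Block | $U$ | Experiments | $D(U)$ | $n$ | $\Phi$ | $L$ for the blocks so far |
|---|---|---|---|---|---|---|
| 1 | [0, 1] | 0.579, 0.335 | 1 | 3 | 3 | 3 |
| 2 | [0, 1] | 0.823 | 1 | 4 | 4 | 4 |
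| 3 | [0, 0.335] | 0.194, 0.113 | 4 | 3 | 12 | 10 |
| 4 | [0, 0.335] | 0.276 | 4 | 4 | 16 | 14 |
| 5 | [0, 0.113] | 0.065, 0.038 | 16 | 3 | 48 | 34 |

The final interval is $[\alpha^5,\alpha^4]$, of weight 48 and length about $0.047$. Theorem 1 guarantees $34^{-\rho}\approx0.062$. A searcher who knew all five sizes at the outset could guarantee $1/34\approx0.029$.

## 5. Large Blocks and Long Delays

The schedules that force the exponent $\rho$ never have more than two experiments pending. When many experiments overlap, $S$ does better without any adjustment.

Put $h(0)=0$ and $h(i)=1+h(m(i))$. This function is nondecreasing, since $m$ is. The number of *rounds* is $h=h(K)$. It is the length of the longest sequence of experiments each placed after its predecessor has reported.

**Theorem 2.** *On every schedule with $h$ rounds in which results arrive in order, $S$ satisfies*

(5.1) $\quad z\le2^h/L.$

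*In particular, on a block schedule with delay $\tau$ and $k_1,\dots,k_N\ge k$, where $k\tau\ge2$,*

(5.2) $\quad z\le2L^{-1+2/\log_2(k\tau)}.$

*Proof.* Repeat part (b) above with $(n+1)/|U|$ in place of $\Phi$. By (3.6), no result decreases this quantity, and a placement adds $1/|U|$. Hence

$$\frac2{|U^{(i)}|}\ge2+\sum_{j=1}^i\frac1{|U^{(m(j))}|}.$$

Suppose $1/|U^{(l)}|\ge2^{-h(l)}T_l$ for $l<i$. Since $h(m(j))\le h(i)-1$ for $j\le i$, the right side is at least $2^{1-h(i)}T_i$. This proves (5.1) by induction.

For (5.2), let $\gamma>1$ solve $\gamma^{\tau+1}=\gamma^\tau+k$. Induction in (2.3) gives $L\ge\gamma^N$. Multiplying $\gamma^\tau=k/(\gamma-1)$ by $\gamma^\tau\ge\tau(\gamma-1)$ gives $\gamma^{2\tau}\ge k\tau$. Therefore

$$h\le\left\lceil\frac N{\tau+1}\right\rceil\le1+\frac N\tau\le1+\frac{2\log_2L}{\log_2(k\tau)},$$

and (5.2) follows from (5.1). ∎

No blind strategy can replace the 2 in (5.1) by a number below $1/\ln2=1.44\ldots$. For $h=1$, such a strategy is a fixed sequence of points and $L=K+1$. By [4], the longest gap $z_K$ left by the first $K$ points of any sequence satisfies $\limsup\,(K+1)z_K\ge1/\ln2$.

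## 6. Asymptotic Results for Long Forecasts

By Theorem 1, a forecast shorter than the delay does not improve the exponent. Longer forecasts bring it toward 1, but slowly.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ such that, for $\tau\ge1$ and $r=\lfloor\lambda/\tau\rfloor\ge2$,*

(6.1) $\quad\displaystyle\frac{c_1}{r\ln r}\le1-\rho(\tau,\lambda)\le\frac{c_2}r.$

*For unit delay the lower bound has the correct order:*

(6.2) $\quad\displaystyle1-\rho(1,\lambda)\le\frac{c_2}{\lambda\ln\lambda},\qquad\lambda\ge2.$

The next two lemmas concern $\tau=1$. The cells determined by the first $j$ blocks form *generation* $j$. The *children* of a cell $C$ are the cells of the next generation that it contains. Let $n(C)$ be their number, and let $V(C)$ be the number of final cells in $C$.

**Lemma 3.** *Let $\tau=1$. For any strategy and any cell $C$ of generation $j$,*

(6.3) $\quad V(C)\le Z_{j+2}+(n(C)-1)Z_{j+3},$

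*with equality if no experiment is wasted.*

*Proof.* For $j\ge N$ both sides equal 1. Proceed downward in $j$. Block $j+2$ is placed when only $C$ is known, so the numbers $n(E)-1$ for the children $E$ of $C$ have sum at most $k_{j+2}$. Hence

$$V(C)\le n(C)Z_{j+3}+k_{j+2}Z_{j+4},$$

which is (6.3) by (2.3). If nothing is wasted, each step is an equality. ∎

Call a strategy *even* if it wastes nothing and, in each cell of generation $j$, shares the $k_{j+2}$ experiments among the children as equally as possible, with the larger shares on the left. This fixes the family tree of the cells but leaves their lengths free. The next lemma shows that the rounding errors do not accumulate.

**Lemma 4.** *Let $\tau=1$ and let the strategy be even. Let $\langle\cdot\rangle$ denote the unweighted average over the descendants of a fixed cell in any one generation, and put $\mu=\langle n\rangle$. Then*

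(6.4) $\quad\langle n^2\rangle\le2\mu^2,\qquad\langle1/n\rangle\le2/\mu.$

*In particular, $\langle|n/\mu-1|\rangle\le1$.*

*Proof.* Both inequalities hold for the cell itself. Suppose they hold in one generation, and let $k$ experiments be shared out in each of its cells. The next generation is $\mu$ times as numerous and has mean $\mu'=(\mu+k)/\mu$.

For a cell with $n$ children, write $1+k/n=q+\theta$, where $q\ge1$ is an integer and $0\le\theta<1$. A fraction $\theta$ of its children have $n'=q+1$ children of their own, and the rest have $n'=q$. Since $n\theta\le k$,

$$\sum n'^2=n\left[(1+k/n)^2+\theta(1-\theta)\right]\le n+3k+k^2/n.$$

The new average of $n'^2$ is therefore at most $(\mu+3k+2k^2/\mu)/\mu\le2\mu'^2$.

Next, $(q+1-\theta)(q+\theta-\tfrac12)\le(q+\tfrac14)^2\le q(q+1)$. Hence

$$\sum\frac1{n'}=\frac{n(q+1-\theta)}{q(q+1)}\le\frac n{q+\theta-\frac12}=n\psi(n),\qquad\text{where }\psi(t)=\frac t{k+t/2}.$$

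The function $\psi$ is concave and nondecreasing for $t>0$. By Jensen's inequality with weights proportional to $n$, the new average of $1/n'$ is at most

$$\langle n\psi(n)\rangle/\mu\le\psi(\langle n^2\rangle/\mu)\le\psi(2\mu)=2/\mu'.$$

This proves (6.4). The last assertion follows from the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 3.*

(a) *Optimality*

Inserting $\tau-1$ empty blocks after every block turns a schedule with delay 1 into one with delay $\tau$, with the same function $m$. A forecast of $\lambda$ then shows $r$ of the original blocks. It is therefore enough to take $\tau=1$ and $\lambda=r$.

Let $M=3(r+1)$. Use pieces with the sizes

$$1,\ 1,\ M,\ \underbrace{M^2,\dots,M^2}_{l},\qquad l\in\{2r,\,2r+1\},$$

each followed by $r+1$ empty blocks. The first experiment of a piece is placed without knowledge of $l$. All results of the piece arrive before the next piece begins, and $L$ is multiplicative over pieces.

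Compute the numbers $Z_j$ for one piece alone, and put $u=Z_4/Z_3$. By (2.3),

$$Z_1=2Z_3+Z_4,\qquad u=\frac1{1+Mv_l},$$

where $v_0=1$ and $v_{i+1}=1/(1+M^2v_i)$. Since $1/v_{i+2}\le1+1/v_i$, we have $v_{2r}\ge1/(r+1)=3/M$, and then $v_{2r+1}\le1/(3M)$. Thus $u\le1/4$ if $l=2r$, and $u\ge3/4$ if $l=2r+1$.

The first experiment divides the current interval $U$ into two parts, one of which may be empty. By Lemma 3, each part contains at most $Z_3+Z_4=Z_1(1+u)/(2+u)$ cells at the end of the piece. The second experiment misses the interior of one part, and that part contains at most $Z_3=Z_1/(2+u)$ cells.

If the longer part has length at least $\frac35|U|$, choose $l=2r$. That part contains at most $\frac59Z_1$ cells. Otherwise both parts are longer than $\frac25|U|$, and we choose $l=2r+1$. The missed part then contains at most $\frac4{11}Z_1$ cells. In either case some cell has length at least $\frac{27}{25}|U|/Z_1$, and $x^*$ is put there.

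After $t$ pieces,

$$zL\ge(27/25)^t,\qquad 2^t\le L\le(1+M^2)^{(2r+4)t}.$$

Letting $t\to\infty$ gives

$$1-\rho(1,r)\ge\frac{\ln(27/25)}{(2r+4)\ln(1+M^2)},$$

which proves the lower bound in (6.1).

(b) *Feasibility for arbitrary delay*

The method is a form of the shifting technique of [9]. Divide the blocks into *groups* of $\tau$ consecutive blocks, and the groups into *stretches* of $s=\lfloor r/2\rfloor$ consecutive groups. Let $K_W$ be the number of experiments in group $W$. Choosing at most one block from each odd-numbered group gives an admissible set, and the same holds for the even-numbered groups. Hence, by (2.2),

(6.5) $\quad\displaystyle\prod_W(1+K_W)\le L^2.$

In each stretch, discard the first group having the least $K_W$. The remaining blocks form runs, and each run reports completely before the next begins. Since $2s\tau\le\lambda$, the extent and the sizes of a run are known when it begins. Search each run by the minimax plan of [2].

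This gives $z=1/L'$, where $L'$ is the sum (2.2) with the discarded blocks made empty. An admissible set meets each group at most once, so

$$L\le L'\prod_{W\text{ discarded}}(1+K_W)\le L'L^{2/s},$$

by (6.5) and the choice of the discarded groups. Thus $\rho(\tau,\lambda)\ge1-2/s$, which completes (6.1).

(c) *Feasibility for unit delay*

By (b), we may assume $\lambda\ge4$. Put $w=\lfloor\lambda/2\rfloor$. The strategy will be even, so only the lengths of the cells remain to be chosen. For $j=0,w,2w,\dots$, the lengths in generation $p=j+w$ will be fixed just before block $j+1$ is placed. At that time the sizes through $k_{p+w+1}$ are known. Lengths in the intervening generations are obtained by addition. Each block is then placed at the new division points of its generation that lie in the current interval of uncertainty.

Put $u_i=Z_{i+1}/Z_i$, so that $0<u_i\le1$ and $u_i=1/(1+k_iu_{i+1})$. Starting from $u_{p+w+2}\in[0,1]$, apply this recursion $w$ times. The result is a known interval $[u^-,u^+]\subset(0,1]$ containing $u_{p+2}$.

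The map $u\mapsto1/(1+ku)$ multiplies the relative width $1-y/y'$ of an interval $[y,y']\subset[0,1]$ by $ky'/(1+ky')\le k/(1+k)$. Hence

(6.6) $\quad\displaystyle\delta_p:=1-\frac{u^-}{u^+}\le\prod_{i=p+2}^{p+w+1}\frac{k_i}{1+k_i}.$

Let $C$ be a cell of generation $j$ with $R$ descendants in generation $p$. Take averages over these descendants, and put $\mu=\langle n\rangle$. Define

$$F_u(n)=\frac{1+(n-1)u}{1+(\mu-1)u}=1+\Big(\frac n\mu-1\Big)\phi(u),\qquad\phi(u)=\frac{\mu u}{1+(\mu-1)u}.$$

By Lemma 3, each such descendant $E$ satisfies $V(E)/V(C)=F_{u_{p+2}}(n(E))/R$. Since $u_{p+2}$ is not known exactly, put $F=\min(F_{u^-},F_{u^+})$ and set

(6.7) $\quad\displaystyle|E|=|C|\,\frac{F(n(E))}{R\langle F\rangle}.$

These lengths are positive, have sum $|C|$, and depend only on known sizes.

On $[0,1]$ the function $\phi$ increases from 0 to 1, and $\phi(u)/u$ is nonincreasing. It follows that $F\le F_{u_{p+2}}$ and $\phi(u^+)-\phi(u^-)\le\delta_p$. Since $\langle F_u\rangle=1$ for every $u$, Lemma 4 gives

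$$\langle F\rangle=1-\tfrac12\langle|F_{u^+}-F_{u^-}|\rangle\ge1-\tfrac12\delta_p\ge e^{-\delta_p}.$$

Therefore $|E|/V(E)\le e^{\delta_p}|C|/V(C)$. The initial interval has $V=L$ and a final cell has $V=1$, so

(6.8) $\quad\displaystyle z\le L^{-1}\exp\sum_{p=w,2w,\dots}\delta_p.$

Let $G_p=\sum\ln(1+k_i)$, summed over the $w$ indices in (6.6). We claim that

(6.9) $\quad\displaystyle\delta_p\le\frac{2G_p}{w\ln w}.$

If one of these $k_i$ is zero, then $\delta_p=0$. If $G_p\ge\frac12w\ln w$, the claim follows from $\delta_p\le1$. In the remaining case $w\ln2\le G_p<\frac12w\ln w$, and the inequality of the arithmetic and geometric means gives

$$\delta_p\le\exp\Big(-\sum\frac1{1+k_i}\Big)\le\exp\big(-we^{-G_p/w}\big)\le e^{-\sqrt w}\le\frac1{\ln w}\le\frac{2G_p}{w\ln w}.$$

This proves (6.9).

The index ranges for different $p$ are disjoint, so $\sum G_p\le2\ln L$ by (6.5). Now (6.8) gives $z\le L^{-1+4/(w\ln w)}$, and (6.2) follows. ∎

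## 7. Summary

When results arrive in order, a fixed rule of section reduces the interval of uncertainty to $\min(L^{-\rho},2^h/L)$ or less, with no knowledge of the schedule. With empty blocks permitted, the exponent $\rho=0.7878\ldots$ is the best possible for deterministic strategies, for every positive delay and every forecast shorter than the delay. No finite forecast restores the exponent 1.

For unit delay, the shortfall in the exponent has exact order $1/(\lambda\ln\lambda)$. For $\tau\ge2$, the bounds (6.1) differ by a factor of order $\ln r$, and this gap is left open. Since only signs are used, all the results hold equally for locating the zero of a monotone function.

## Appendix

The assumption that results arrive in order cannot simply be dropped. Suppose results may overtake one another without notice, and let $z_0$ be the least final length attainable when the timing is known in advance. Then no deterministic strategy satisfies $z\le Az_0^{\sigma}$ for all timings, for any constants $A$ and $\sigma>0$.

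To see this, fix $k$ and consider $t$ stages of $2k$ experiments each. In each stage, $k$ experiments report at once, and the other $k$ report after the last stage. A searcher who knows which ones will be prompt can space them equally, so $z_0\le(k+1)^{-t}$.

Against a searcher who does not know this, maintain an interval $J$ consistent with the results so far, starting with $[0,1]$. At each stage, one half of $J$ has at most $k$ of the new experiments in its interior. Let $k$ of the other new experiments be the prompt ones, and replace $J$ by that half.

At the end, $|J|=2^{-t}$ and at most $tk$ experiments lie in its interior. Hence $z\ge2^{-t}/(tk+1)$. Letting $t\to\infty$ gives $\sigma\le1/\log_2(k+1)$, and $k$ is arbitrary.

## References

1. A. Ambainis, S. A. Bloch, and D. L. Schweizer, Delayed Binary Search, or Playing Twenty Questions with a Procrastinator, *Algorithmica* **32** (2002), 641–651.
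2. J. H. Beamer and D. J. Wilde, Minimax Optimization of a Unimodal Function by Variable Block Derivative Search with Time Delay, *J. Combinatorial Theory* **10** (1971), 160–173.
3. J.-T. Brethouwer, A. Buijsrogge, R. Fokkink, and V. Jandhyala, Finite Stick-Breaking Sequences, arXiv:2610.05067 (2026).
4. N. G. de Bruijn and P. Erdős, Sequences of Points on a Circle, *Proc. Kon. Ned. Akad. Wetensch.* **52** (1949), 14–17.
5. F. Cicalese, L. Gargano, and U. Vaccaro, On Searching Strategies, Parallel Questions, and Delayed Answers, *Discrete Appl. Math.* **144** (2004), 247–262.
6. F. Cicalese and U. Vaccaro, Binary Search with Delayed and Missing Answers, *Inform. Process. Lett.* **85** (2003), 239–247.
7. J. G. van der Corput, Verteilungsfunktionen I, *Proc. Akad. Wet. Amsterdam* **38** (1935), 813–821.
8. O. Eriksen and J. Staunstrup, Concurrent Algorithms for Root Searching, *Acta Informatica* **18** (1983), 361–376.
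9. D. S. Hochbaum and W. Maass, Approximation Schemes for Covering and Packing Problems in Image Processing and VLSI, *J. Assoc. Comput. Mach.* **32** (1985), 130–136.
10. S. Kakutani, A Problem of Equidistribution on the Unit Interval [0, 1], in *Measure Theory (Oberwolfach, 1975)*, Springer, Berlin, 1976, 369–375.
11. H. T. Kung, Synchronized and Asynchronous Parallel Algorithms for Multiprocessors, in *Algorithms and Complexity* (J. F. Traub, ed.), Academic Press, New York, 1976, 153–200.
12. M. Qiao and K. Wu, Adversarially Batched Online Learning, arXiv:2611.17500 (2026).
13. D. D. Sleator and R. E. Tarjan, Amortized Efficiency of List Update and Paging Rules, *Comm. ACM* **28** (1985), 202–208.
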